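\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arc}{\operatorname{arc}}
\newcommand{\cover}{\mathtt{cover}}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\defeq}{\triangleq}
\setlist{noitemsep,topsep=3pt}

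\title{Local minima of discontinuous piecewise smooth functions\\ in smoothed polynomial time by direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covering step of Bouchet, Audet and Bourdin leads a direct search to local solutions of a discontinuous problem by sampling a ball densely, at a cost exponential in the dimension. We show that this cost can be avoided for piecewise smooth functions, in the sense of smoothed analysis. The pieces and their domains are unknown and may be nonconvex, and at most $m$ boundary surfaces of a domain meet at a point, transversally. After a random perturbation of size $s$ of the linear term and of the jump heights, our method finds a point within distance $\varepsilon$ of an exact local minimizer. Its number of evaluations is polynomial in the dimension, $1/s$ and $\log(1/\varepsilon)$, and singly exponential in $m$. To our knowledge, this is new even for one smooth function on a ball. The method combines a random path of linear terms with a new covering step that samples thin curved sublevel sets uniformly. We also prove that neither the linear perturbation nor the exponential dependence on $m$ can be removed.
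\end{abstract}

\section{Introduction}\label{sec:intro}

We study the blackbox problem
\begin{equation}\label{P}\tag{$\mathbf P$}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ may jump across unknown hypersurfaces and is accessible only through its values. Vicente and Cust\'odio~\cite{VC} gave a first-order analysis of direct search for such functions, later amended in~\cite{ABB}; see also the survey~\cite{DRRZ}. Bouchet, Audet and Bourdin~\cite{BAB} then obtained local optimality itself. Their \emph{covering step} makes the trial points dense in a ball of fixed radius $R$ around each refined point. They note that a resolution $\varepsilon$ takes at least $(R/\varepsilon)^n$ points, and they expect the interior cone property of the continuity sets to matter for efficiency. It is natural to ask whether local optimality can be reached without paying for the covering of a ball.

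The known guarantees that are polynomial in $n$ do not answer this question. Some require a structure close to convexity~\cite{BLNR,LV}. Others concern approximate second-order stationary points, of a smooth function~\cite{JGNKJ,NP}, of a Moreau envelope~\cite{DDD}, or of a Gaussian smoothing~\cite{MV}. Such points may be far from every local minimizer, and approaching a local minimizer is NP-hard already for a quadratic on a polytope~\cite{AZ}. A generic linear perturbation makes all critical points nondegenerate~\cite{DD,SR}. However, there may be exponentially many of them, and the quantitative Sard theorem~\cite{Yo} provides only exponentially small nondegeneracy constants.

Our main goal is to prove that exact local minimizers can be approached in smoothed polynomial time, in the spirit of Spielman and Teng~\cite{ST}. Theorem~\ref{thm} does so for functions made of smooth pieces on domains with smooth transversal boundaries. No convexity, growth condition or strict saddle property is assumed, and the method is never told which piece it evaluates. Two ideas are involved.

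The first is to reach $f$ at the end of a random walk of linear terms, with small increments of size $\sigma$, and to run $J$ descent iterations after each increment. Let us ignore polynomial factors. The total decrease along the walk is bounded, so a typical increment is followed by a decrease of order $\sigma^2$. The iterates then stay in a ball of radius $\sigma\sqrt J$. On so small a ball, the last increment alone makes all critical points nondegenerate with modulus $1/\sqrt J$. About $\sqrt J\log(1/\varepsilon)$ iterations then suffice, which is fewer than $J$. Averaging a condition number along a random path is a device from the work on Smale's 17th problem~\cite{BP,BC}. In our setting the tracked solution may disappear along the path, and the bound on the total decrease controls how often it does.

The second idea serves our auxiliary goal, a descent step that converges linearly without identifying the pieces. Near a minimizer on a discontinuity, the sublevel sets are thin and curved. We replace the dense covering of a ball by the uniform covering of every subset of a sublevel set that is convex with respect to parabolic arcs (Property~\ref{property}). Its cost is polynomial in $n$ and in the logarithm of the thinness.

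Section~\ref{sec:main} describes the method and states Theorem~\ref{thm}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:cover} constructs the covering step. Section~\ref{sec:assumptions} examines our assumptions and gives two lower bounds. Section~\ref{sec:comments} lists limitations and open questions. Appendix~\ref{app} collects the geometric estimates.

\medskip\noindent\textbf{Notation:}
$\Bcal_r(x)$ is the open Euclidean ball of radius $r$ and center $x$, and $\Bcal_r\defeq\Bcal_r(0)$. The volume of a set $S$ is $|S|$. A \emph{direction} is a unit vector, and sets of directions are measured by the uniform probability on the sphere. For a direction $u$, $\Pi_u$ is the orthogonal projection onto $u^\perp$. The canonical basis is $\ee_1,\dots,\ee_n$, and $\ee_0\defeq0$. Derivatives are measured in operator norm. The letter $C$ stands for absolute constants, and $X\defeq\{f<+\infty\}$.

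\section{Formal method and complexity result}\label{sec:main}

This section presents a direct search (Algorithm~\ref{algo:ds}), the random path along which it is run (Algorithm~\ref{algo:path}), and their analysis (Theorem~\ref{thm}). The method depends on an accuracy $\varepsilon\in{]}0,1]$ and on a size parameter $Q\ge40$. With $C_*$ a large absolute constant, we set
\[
\kappa\defeq Q^6,\quad \lambda\defeq Q^{16},\quad H\defeq\lceil Q^{C_*}\rceil,\quad \sigma\defeq H^{-10},\quad \gamma\defeq\varepsilon H^{-22n},\quad h\defeq\gamma^3,\quad \delta\defeq h^6 .
\]
Given a direction $u$, we join two points $x$ and $y$ by the parabola
\[
\arc_u(x,y,\theta)\defeq(1-\theta)x+\theta y+\kappa\,\theta(1-\theta)\norm{\Pi_u(y-x)}^2u,\qquad\theta\in\R .
\]
A set is \emph{$u$-convex} if it contains $\arc_u(x,y,\theta)$ for all its points $x,y$ and all $\theta\in[0,1]$. The shear $\Psi_u(x)\defeq x+\kappa\norm{\Pi_ux}^2u$ is a volume-preserving bijection, and
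\begin{equation}\label{eq:shear}
\Psi_u(\arc_u(x,y,\theta))=(1-\theta)\Psi_u(x)+\theta\Psi_u(y).
\end{equation}
So $K$ is $u$-convex if and only if $\Psi_u(K)$ is convex, and for $\theta<1$ the map $x\mapsto\arc_u(x,y,\theta)$ multiplies volumes by $(1-\theta)^n$. Our covering step uses a sampler, built in Section~\ref{sec:cover}, with the next property.

\begin{property}[Uniform covering]\label{property}
Given a bounded Borel set $S$ and a ball $B\subseteq S$, the sampler makes at most $H^2$ tests of membership in $S$ and returns a random point $y\in S$ with density at most $1/|B|$. If a Borel set $K\subseteq S$ with $|K|>0$ is $u$-convex for a set of directions $u$ of measure at least $1/Q$, then, for all Borel $A\subseteq K$,
\[
\Bigl|\Prob(y\in A)-\frac{|A|}{|K|}\,\Prob(y\in K)\Bigr|\le Cn^5\sqrt{\frac{Q\log(|S|/|B|)}{H}} .
\]
\end{property}

For $w\in\R^n$, let $F_w\defeq f+\frac\lambda2\norm{\cdot-w}^2$. For $x\in X$, the call $\cover(w,x)$ runs the sampler with
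\[
B\defeq\Bcal_{\delta/\lambda}(x),\qquad S\defeq B\cup\{F_w\le F_w(x)+\delta\},
\]
and evaluates $f$ at the returned point. The call $\prox(w,x)$ starts from $y\defeq x$, replaces $y$ by the better for $F_w$ of $y$ and $\cover(w,y)$, does so $H$ times, and returns $y$.

\begin{algo}[Direct search from a point $x\in X$]\label{algo:ds}
Repeat the following iteration at most $H^6$ times, then return $x$.
\begin{description}
\item[Covering step:] make $H$ independent calls to $\cover(x,x)$.
\item[Poll step:] evaluate $f(x+\gamma u)$ for $H$ independent uniform directions $u$.
\item[Search step:] for $0\le k\le\ell\le n$, set $w\defeq x+h\ee_k+h\ee_\ell$ and $\varphi_{k\ell}=\varphi_{\ell k}\defeq F_w(\prox(w,x))$. Let $d$ be a unit eigenvector for the least eigenvalue of the matrix $\bigl(h^{-2}(\varphi_{k\ell}-\varphi_{k0}-\varphi_{0\ell}+\varphi_{00})\bigr)_{k,\ell=1}^n$. Call $\prox(x+hd,x)$.
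\item[Update step:] a point $y$ evaluated during the iteration is \emph{acceptable} if
\begin{equation}\label{eq:accept}
f(x)-f(y)\ge\max\{\delta,\ \norm{y-x}^2-\gamma^2\}.
\end{equation}
If there is none, the iteration \emph{fails}: stop and return $x$. Otherwise it \emph{succeeds}: replace $x$ by an acceptable point of least value.
\end{description}
\end{algo}

\begin{algo}[Direct search along a random path, from $x^0\in X$]\label{algo:path}
Draw $\tau$ uniformly in $\{1,\dots,H^{19}\}$, and independent standard Gaussian vectors $z_1,\dots,z_{H^{19}}$. For $k=1,\dots,\tau$, let $x^k$ be the output of Algorithm~\ref{algo:ds} started from $x^{k-1}$ and applied to $f-\sigma\ip{z_{k+1}+\dots+z_\tau}{\cdot}$. Return $x^\tau$.
\end{algo}

The last run is applied to $f$ itself. We analyse the method under two assumptions, which Section~\ref{sec:assumptions} discusses.

\begin{assumption}[on the pieces]\label{ass:pieces}
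There are finitely many $C^3$ functions $g_i,c_{i\ell}:\R^n\to\R$ such that $f=\min_if_i$, where
\[
f_i(x)\defeq\begin{cases}g_i(x)+b_i+\ip ax&\text{if }x\in X_i\defeq\{y:c_{i\ell}(y)\le0\text{ for all }\ell\},\\+\infty&\text{otherwise,}\end{cases}
\]
with $a\in\R^n$ and $b_i\in[-1,1]$. For some $L,m,N\ge1$ and $\vartheta\in{]}0,1]$:
\begin{enumerate}[label=\alph*)]
\item $X_i\subseteq\Bcal_L$, and $g_i$, $c_{i\ell}$ and their derivatives up to order three are bounded by $L$ within distance $1$ of $X_i$;
\item for $x\in X_i$, the set $I_i(x)\defeq\{\ell:c_{i\ell}(x)\ge-1/L\}$ has at most $m$ elements, the corresponding gradients $\nabla c_{i\ell}(x)$ have norm at least $1/L$, and their normalizations $n_\ell$ satisfy $\norm{\sum_\ell\nu_\ell n_\ell}\ge\vartheta\norm\nu$ for all $\nu$;
\item every ball of radius $1/L$ meets at most $N$ of the sets $X_i$.
\end{enumerate}
\end{assumption}

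\begin{assumption}[on the perturbation]\label{ass:random}
The functions $g_i,c_{i\ell}$ and the point $x^0\in X$ are deterministic. For some $s\in{]}0,1]$, the vector $a$ has law $\mathcal N(0,s^2\mathrm{Id})$, each $b_i$ is uniform on $[-s,s]$, and these variables are independent.
\end{assumption}

\begin{theorem}\label{thm}
Under Assumptions~\ref{ass:pieces} and~\ref{ass:random}, let $\varepsilon,\eta\in{]}0,1]$ and
\[
Q\ \ge\ \Bigl(\frac{40}{\vartheta}\Bigr)^{m}\,\frac{nNL}{s\,\eta}\,\log\frac3\varepsilon .
\]
Then Algorithm~\ref{algo:path} makes $Q^{O(1)}$ evaluations of $f$, with an absolute exponent. With probability at least $1-\eta$, its output $x$ satisfies
\[
\norm{x-x^*}\le\varepsilon\qquad\text{and}\qquad|f(x)-f(x^*)|\le\varepsilon
\]
for some strict local minimizer $x^*\in X$ of $f$.
\end{theorem}

\begin{remark}
The probability is over the perturbation and the draws of the method. The method knows $Q$, $\varepsilon$ and $x^0$, but not $a$, $b$ or the pieces. We work with exact real numbers. The work between evaluations is also polynomial: it consists of random draws, elementary functions, vector operations, and one eigenvector per iteration, for which an error $h$ in the Rayleigh quotient is harmless.
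\end{remark}

\begin{remark}
The total number of pieces does not enter the bound, and each piece may have exponentially many local minimizers and saddle points. With a single piece, $b$ plays no role. Theorem~\ref{thm} then shows, for instance, that every $C^3$ function on a ball can be locally minimized in polynomial time after the addition of a small random linear term.
\end{remark}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

We write $A\lesssim B$ when $A\le Q^CB$ for an absolute constant $C$ that does not depend on $C_*$. All statements are made for $C_*$ large enough. Thus $H$ exceeds any fixed power of $Q$, while $\log(1/\delta)\lesssim\log H$. We set
\[
r\defeq H^{-6},\qquad\mu\defeq H^{-5}.
\]
In the preliminary results, Assumption~\ref{ass:pieces} holds and, unless stated otherwise, $(a,b)$ is fixed with $\norm a\le2Q$. Let $\tilde f_i\defeq g_i+b_i+\ip a\cdot$. Since $L\le Q/40$, we have $|f_i|\le Q^2/10$ on $X_i$, and $\norm{\nabla\tilde f_i}\le3Q$ within distance $1$ of $X_i$. Define
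\[
F_{i,w}\defeq f_i+\tfrac\lambda2\norm{\cdot-w}^2,\qquad\Phi_i(w)\defeq\min F_{i,w},
\]
so that $\Phi_i$ is the Moreau envelope of $f_i$.

\medskip\noindent\textbf{Preliminary results on the covering step.}
The next two propositions are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:inward}
Let $\tilde x\in X_i$ and $I_0\defeq I_i(\tilde x)$. There is a set of directions of measure at least $1/Q$, called \emph{inward}, such that the following hold throughout $\Bcal_{Q^{-2}}(\tilde x)$:
\begin{enumerate}[label=\alph*)]
\item $c_{i\ell}<0$ for $\ell\notin I_0$;
\item $\norm{\sum_{\ell\in I_0}\nu_\ell\nabla c_{i\ell}}\ge\norm\nu/Q$ for all $\nu$;
\item $\ip{\nabla c_{i\ell}}u\le-1/Q$ for $\ell\in I_0$ and $u$ inward.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:convex}
Suppose that $E\defeq\{F_{i,w}\le Q^2/4\}$ is nonempty. Then $E\subseteq\Bcal_{Q^{-7}}(w)$. For a set of directions $u$ of measure at least $1/Q$, all $x,y\in E$ and $\theta\in[0,1]$ satisfy
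\begin{equation}\label{eq:convex}
F_{i,w}(\arc_u(x,y,\theta))\le(1-\theta)F_{i,w}(x)+\theta F_{i,w}(y)-\tfrac\lambda8\theta(1-\theta)\norm{y-x}^2 .
\end{equation}
Moreover, $F_{i,w}$ has a unique minimizer $\pi_i(w)$, and
\begin{equation}\label{eq:growth}
F_{i,w}(y)\ge\Phi_i(w)+\tfrac\lambda8\norm{y-\pi_i(w)}^2\qquad\text{for all }y\in E.
\end{equation}
\end{proposition}

With Property~\ref{property}, they show that a call to $\cover$ makes progress on some piece, although we do not control which one.

\begin{proposition}\label{prop:progress}
Suppose that $F_w(x)\le Q^2/5$, and let $t\defeq F_w(x)+\delta$. There is a deterministic index $j$ with $\Phi_j(w)\le t$ such that, with probability at least $Q^{-3}$, the point $y\defeq\cover(w,x)$ satisfies
\begin{equation}\label{eq:progress}
F_{j,w}(y)\le t-\frac{t-\Phi_j(w)}{2n}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $i$ with $f(x)=f_i(x)$. If $u$ is inward for $X_i$ at $x$ and $0<\alpha<\delta/\lambda$, then $x+\alpha u\in X_i$. Since $\norm{x-w}<Q^{-7}$, the function $\tilde f_i+\frac\lambda2\norm{\cdot-w}^2$ is $\lambda$-Lipschitz on $B$, so $F_w(x+\alpha u)\le t$. Hence $\{F_w\le t\}$ fills a fraction at least $1/Q$ of $B$. The density of $y$ is at most $1/|B|$, so $\Prob(F_w(y)>t)\le1-1/Q$.

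By Proposition~\ref{prop:convex}, at most $N\le Q$ of the sets $K_j\defeq\{F_{j,w}\le t\}$ are nonempty. One of them therefore has $\Prob(y\in K_j)\ge Q^{-2}$. It is $u$-convex for all $u$ as in~\eqref{eq:convex}. Fix such a $u$, and let $A\subseteq K_j$ be the image of $K_j$ under $\arc_u(\cdot,\pi_j(w),\frac1{2n})$. Then $|A|=(1-\frac1{2n})^n|K_j|\ge|K_j|/2$, and~\eqref{eq:progress} holds on $A$ by~\eqref{eq:convex}. Finally $\log(|S|/|B|)\le n\log(\lambda/\delta)\lesssim\log H$, so Property~\ref{property} gives $\Prob(y\in A)\ge Q^{-3}$.
\end{proof}

\noindent\textbf{Preliminary results on the perturbation.}
As in~\cite{DDD,DD}, we read the nondegeneracy of a critical point on the Moreau envelope.

\begin{definition}\label{def:regular}
A point $x^*\in X_i$ is a \emph{regular critical point} of $f_i$ if $\pi_i(x^*)=x^*$, the envelope $\Phi_i$ is $C^3$ on $\Bcal_{r^3}(x^*)$ with second and third derivatives bounded by $H$, $\nabla\Phi_i(x^*)=0$, and all eigenvalues of $\nabla^2\Phi_i(x^*)$ have modulus at least $\mu$.
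\end{definition}

The next result is a Sard lemma with polynomial constants. It holds because it is confined to one small ball, chosen before the perturbation is drawn.

\begin{proposition}\label{prop:sard}
Fix $b$, $\bar x\in X$ and $\bar a$ with $\norm{\bar a}\le Q$. Let $a\defeq\bar a+\xi$ with $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Outside an event of probability $\lesssim1/H$, we have $\norm a\le2Q$, and there is a set $\Vcal$ of at most $Q$ real numbers with the following property. Let $x\in\Bcal_r(\bar x)$ and $i$ satisfy $\Phi_i(x)\le Q^2/4$, and let $\beta\defeq\lambda\norm{x-\pi_i(x)}$.
\begin{enumerate}[label=\alph*)]
\item If $\beta\le\mu r$, then $\dist(\Phi_i(x),\Vcal)\le3\beta^2/\mu$.
\item If $\beta\le\mu r^3$, then $f_i$ has a regular critical point $x^*$ with $\norm{x-x^*}\le\beta/\mu$ and $|\Phi_i(x)-f_i(x^*)|\le3\beta^2/\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
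Let $W\defeq\Bcal_{4r}(\bar x)$, and write $\bar\Phi_i,\bar\pi_i$ for the objects associated with $\bar a$. Completing the square gives, with $w\defeq x-\xi/\lambda$,
\begin{equation}\label{eq:shift}
\pi_i(x)=\bar\pi_i(w),\qquad\Phi_i(x)=\bar\Phi_i(w)+\ip\xi w+\norm\xi^2/(2\lambda).
\end{equation}
For each $X_i$ meeting $W$, Proposition~\ref{prop:branches} in Appendix~\ref{app} splits $\bar\Phi_i$ on $W$ into smooth \emph{branches} $(M,(\zeta_\ell)_\ell)$, one per active set. The functions $\zeta_\ell$ are the multipliers and the slacks. There are at most $N2^m\le Q$ branches in all, and they do not depend on $\xi$. For each branch, let
\[
\phi\defeq M+\ip\xi\cdot+\norm\xi^2/(2\lambda),\qquad D\defeq\nabla^2M(\bar x).
\]

We discard three kinds of events. The first is $\norm\xi>r$, which has probability at most $nH^{-8}$.

Second, suppose that $D$ has a unit eigenvector $d$ with eigenvalue in $[-2\mu,2\mu]$. Then $\ip d{\nabla M}$ varies by $\lesssim\mu r+r^2$ on $W$. If $\norm{\nabla\phi}\le\mu r$ somewhere in $W$, then $\ip d\xi$ lies in a fixed interval of length $\lesssim\mu r$. We discard this event, whose probability is $\lesssim\mu r/\sigma=1/H$.

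Third, the set $\{w\in W:|\zeta_\ell(w)|\le r^2\}$ lies within distance $\lesssim r^2$ of a hyperplane, by Taylor's formula and $\norm{\nabla\zeta_\ell}\gtrsim1$. The map $\nabla M$ differs from an affine map by $\lesssim r^2$ on $W$, so the image of this set under $\nabla M$ also lies within distance $\lesssim r^2$ of a hyperplane. We discard the event that $-\xi$ is in this image, whose probability is $\lesssim r^2/\sigma=H^{-2}$.

Consider a branch with $\norm{D^{-1}}\le1/(2\mu)$. Since $r=\mu/H$, we have $\norm{\nabla^2M-D}\le\mu$ on $W$, so $\mathrm{Id}-D^{-1}\nabla\phi$ is $\frac12$-Lipschitz on $W$. Hence $\phi$ has at most one critical point in $W$. Let $\Vcal$ be the set of critical values of these branches.

Let $\beta\le\mu r$. Then $X_i$ meets $W$, and $w\in\Bcal_{2r}(\bar x)$. By~\eqref{eq:shift}, the branch assigned to $w$ satisfies $\phi(w)=\Phi_i(x)$ and $\nabla\phi(w)=\lambda(x-\pi_i(x))$. The second event being excluded, $\norm{D^{-1}}\le1/(2\mu)$. The contraction above maps the closed ball of center $w$ and radius $\beta/\mu$ into itself, so this ball contains a critical point $w^*$ of $\phi$. On the segment $[w^*,w]$,
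\[
\norm{\nabla\phi}\le\norm{D(w-w^*)}+\mu\norm{w-w^*}\le\beta+2\mu\norm{w-w^*}\le3\beta .
\]
Thus $|\phi(w)-\phi(w^*)|\le3\beta^2/\mu$, which proves a).

Let $\beta\le\mu r^3$. Since $\zeta_\ell(w)\ge0$ and $\norm{w-w^*}\le r^3$, we have $\zeta_\ell(w^*)>-r^2$. The third event being excluded, $\zeta_\ell(w^*)>r^2$. So all $\zeta_\ell$ are positive on $\Bcal_{2r^3}(w^*)$, and the same branch is assigned to this whole ball. By~\eqref{eq:shift}, $\Phi_i=\phi(\cdot-\xi/\lambda)$ on $\Bcal_{2r^3}(x^*)$, where $x^*\defeq w^*+\xi/\lambda$. Also $\lambda(x^*-\pi_i(x^*))=\nabla\phi(w^*)=0$, whence $f_i(x^*)=\phi(w^*)$. This proves b).
\end{proof}

The jumps need only an exponentially small margin, because the cost of the method depends on its logarithm. A union bound over the whole domain is then affordable.

\begin{proposition}\label{prop:ties}
Fix $a$ with $\norm a\le2Q$, and draw $b$ as in Assumption~\ref{ass:random}. Outside an event of probability $\lesssim1/H$, we have $|\tilde f_i(x^*)-f_j(x^*)|\ge H\gamma$ whenever $x^*$ is a regular critical point of $f_j$, $i\ne j$, and $X_i$ meets $\Bcal_{1/L}(x^*)$.
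\end{proposition}

\begin{proof}
Regular critical points do not depend on $b$. Those of one piece are at least $r^3$ apart, since $\norm{\nabla\Phi_j(x^*+d)}\ge\mu\norm d-H\norm d^2>0$ for $0<\norm d<r^3$. Covering $\Bcal_L$ by $(5L/r^3)^n$ balls of radius $r^3/2$ shows that there are at most $N^2(5L/r^3)^n\le H^{19n}$ triples $(i,j,x^*)$ to consider. Each violates the inequality with probability at most $H\gamma/s\le H^{1-22n}/s$.
\end{proof}

\noindent\textbf{Analysis of one iteration.}
We now show that a successful iteration makes substantial progress, and that an iteration fails only near a local minimizer.

\begin{proposition}\label{prop:iteration}
Suppose that $(a,b)$ satisfies the conclusions of Propositions~\ref{prop:sard} and~\ref{prop:ties}. Consider an iteration of Algorithm~\ref{algo:ds} from $x\in X\cap\Bcal_r(\bar x)$. With probability at least $1-e^{-\sqrt H}$, both of the following hold.
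\begin{enumerate}[label=\alph*)]
\item If the iteration succeeds, it decreases $f$ by $\Delta\gtrsim\min\{\mu^2r^2,\ \mu\dist(f(x),\Vcal)\}$.
\item If it fails, then $\norm{x-x^*}\le\varepsilon$ and $|f(x)-f(x^*)|\le\varepsilon$ for a strict local minimizer $x^*$ of $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
We exclude $O(n^2)$ events below, each of probability at most $\exp(-H/(8Q^3))$. Let $v\defeq f(x)$, let $j$ be the index given by Proposition~\ref{prop:progress} for $w=x$, and set
\[
\Gamma\defeq v+\delta-\Phi_j(x)\ge0,\qquad\beta\defeq\lambda\norm{x-\pi_j(x)} .
\]
We may assume that one point $y$ of the covering step satisfies~\eqref{eq:progress}. Then
\[
v-f(y)+\delta\ge\frac\Gamma{2n}+\frac\lambda2\norm{y-x}^2 .
\]
In particular, $y$ is acceptable unless $v-f(y)<\delta$. By~\eqref{eq:growth}, $\norm{y-\pi_j(x)}^2\le8\Gamma/\lambda$, so $\beta^2\le2\lambda^2\norm{y-x}^2+16\lambda\Gamma$. Writing $\Delta=0$ for a failed iteration, we obtain
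\begin{equation}\label{eq:key}
\Gamma+\beta^2\lesssim\max\{\Delta,\delta\}.
\end{equation}
If the iteration succeeds, then $\Delta\ge\delta$. Either $\beta>\mu r$, or Proposition~\ref{prop:sard}.a gives $\dist(v,\Vcal)\le\delta+\Gamma+3\beta^2/\mu\lesssim\Delta/\mu$. This proves a).

By~\eqref{eq:key}, the iteration can fail only if $\Gamma+\beta^2\le H\delta$. This condition does not depend on the draws of the iteration, and we assume it from now on. Proposition~\ref{prop:sard}.b gives a regular critical point $x^*$ of $f_j$ such that, with $v^*\defeq f_j(x^*)=\Phi_j(x^*)$,
\[
\norm{x-x^*}\le h^2,\qquad|v-v^*|\le h^3 .
\]
It remains to show that the iteration succeeds unless $x^*$ is a strict local minimizer of $f$ with $f(x^*)=v^*$.

\emph{Case 1: a lower piece is adjacent.} Suppose that, for some $i\ne j$, there is $\tilde x\in X_i\cap\Bcal_{\gamma^2}(x^*)$ and $\tilde f_i(x^*)<v^*$. Then $\tilde f_i(x^*)\le v^*-H\gamma$ by Proposition~\ref{prop:ties}. We may assume that a poll direction $u$ is inward for $X_i$ at $\tilde x$. For $\ell\in I_i(\tilde x)$ we have $c_{i\ell}(x+\gamma u)\le2L\gamma^2-\gamma/Q<0$, so $x+\gamma u\in X_i$. Its value is at most $v^*-H\gamma+6Q\gamma\le v-\delta$, and it is acceptable.

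Outside Case 1, Proposition~\ref{prop:ties} yields
\begin{equation}\label{eq:alone}
f_i\ge v^*+\gamma\quad\text{on }\Bcal_{\gamma^2}(x^*),\qquad\text{for all }i\ne j.
\end{equation}

\emph{Case 2: $\nabla^2\Phi_j(x^*)$ is positive definite.} Then $f_j(y)\ge\Phi_j(y)>v^*$ for all $y\ne x^*$ near $x^*$. By~\eqref{eq:alone}, $x^*$ is a strict local minimizer of $f$ and $f(x^*)=v^*$.

\emph{Case 3: $\nabla^2\Phi_j(x^*)$ has an eigenvalue at most $-\mu$.} Every center $w$ of the search step satisfies $\norm{w-x}\le2h$, so all levels $t$ used by $\prox(w,x)$ are at most $v+Hh^2$. Suppose that this call evaluates a point $y$ with $F_{i,w}(y)\le v+Hh^2$ for some $i\ne j$. By~\eqref{eq:alone}, $\norm{y-x^*}\ge\gamma^2$. Since $h=\gamma^3$, it follows that
\[
v-f(y)\ge\tfrac\lambda2\norm{y-w}^2-Hh^2\ge\norm{y-x}^2\ge\delta,
\]
and the iteration succeeds.

Given the past, each call to $\cover$ within $\prox(w,x)$ achieves~\eqref{eq:progress}, for its own index, with probability at least $Q^{-3}$. By Chernoff's bound we may assume that at least $H/(2Q^3)$ calls do so. If no point $y$ as above is evaluated, the index of each of these calls is $j$, and the current point always satisfies $F_w(y)=F_{j,w}(y)$. The gap $G\defeq F_w(y)-\Phi_j(w)$ then lies in $[0,Q^2]$ and never increases, and each such call reduces it to at most $(1-\frac1{2n})(G+\delta)$. So it ends below $Q^2e^{-H/(4nQ^3)}+2n\delta\le h^3$.

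Thus every $\varphi_{k\ell}$ is within $h^3$ of the corresponding value of $\Phi_j$. By Definition~\ref{def:regular}, the matrix of the search step is within $7nHh$ of $\nabla^2\Phi_j(x^*)$, and Taylor's formula gives $\Phi_j(w)\le v^*-\mu h^2/3$ for $w\defeq x+hd$. The point $y\defeq\prox(w,x)$ then satisfies
\[
v-f(y)\ge\tfrac14\mu h^2+\tfrac\lambda2\norm{y-w}^2\ge\max\{\delta,\ \norm{y-x}^2-\gamma^2\},
\]
so the iteration succeeds.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm}.}
There are at most $H^{19}$ runs of at most $H^6$ iterations, and an iteration makes $O(n^2H^3)$ evaluations. This is $Q^{O(1)}$ in total.

Let $a_0\defeq a-\sigma(z_1+\dots+z_\tau)$ and $a_k\defeq a_0+\sigma(z_1+\dots+z_k)$. Denote by $f^k$ the function of Assumption~\ref{ass:pieces} with linear term $a_k$. Run $k$ is applied to $f^k$, and $f^\tau=f$. Given $\tau$ and $(z_k)_k$, the law of $a_0$ is within total variation distance $\sigma\norm{z_1+\dots+z_\tau}/s$ of $\mathcal N(0,s^2\mathrm{Id})$. The mean of this quantity is at most $\sqrt{n/H}/s$. At this cost in probability, we may therefore assume that $a_0\sim\mathcal N(0,s^2\mathrm{Id})$ is independent of $\tau$, $(z_k)_k$ and $b$, the function to be minimized being $f^\tau$. We continue the runs up to $k=H^{19}$. Then $z_k$ is independent of $(x^{k-1},a_{k-1},b)$, and $\tau$ is independent of the whole process.

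Let $G_k\defeq f^k(x^{k-1})-f^k(x^k)\ge0$ be the decrease achieved by run $k$. We have
\[
G_k=f^{k-1}(x^{k-1})-f^k(x^k)+\sigma\ip{z_k}{x^{k-1}} .
\]
The last term has mean zero, and $\E|f^k(x^k)|\le L+1+L\sqrt{2n}$. Summing over $k$ gives $\E G_\tau\lesssim H^{-19}$.

We now exclude the following events:
\begin{itemize}
\item $G_\tau>H^{-18}/2$, of probability $\lesssim1/H$;
\item $\norm{a_{\tau-1}}>Q$, of probability at most $2n/Q^2\le\eta/2$;
\item the exceptional event of Proposition~\ref{prop:sard}, with $\bar x=x^{\tau-1}$, $\bar a=a_{\tau-1}$ and $\xi=\sigma z_\tau$;
\item the exceptional event of Proposition~\ref{prop:ties} for $a_\tau$, which is independent of $b$;
\item the exceptional event of Proposition~\ref{prop:iteration}, at each iteration of run $\tau$ that starts in $\Bcal_r(x^{\tau-1})$.
\end{itemize}
Together with the change of law, they cost at most $\eta/2+Q^C/\sqrt H\le\eta$.

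By~\eqref{eq:accept} and the Cauchy--Schwarz inequality, the square of the length travelled during run $\tau$ is at most $H^6(G_\tau+H^6\gamma^2)<r^2$. So this run stays in $\Bcal_r(x^{\tau-1})$, and Proposition~\ref{prop:iteration} applies to all its iterations.

Let us count the successful ones. Those with $\Delta\gtrsim\mu^2r^2=H^{-22}$ number $\lesssim H^4$, because $G_\tau\le H^{-18}$. The others satisfy $\Delta\ge\delta$ and $\Delta\gtrsim\mu|f(x)-v^*|$ for some $v^*\in\Vcal$, which forces $|f(x)-v^*|\le1$. For a given $v^*$, at most three of them start with $|f(x)-v^*|\le\delta$. For each $k\ge0$, $\lesssim1/\mu$ of them start with $|f(x)-v^*|\in[2^k\delta,2^{k+1}\delta]$. The total is $\lesssim H^4+\mu^{-1}\log(1/\delta)\lesssim H^5\log H$, hence less than $H^6$. Run $\tau$ therefore ends with a failed iteration, and Proposition~\ref{prop:iteration}.b concludes the proof.\qed

\section{Discussion on the covering step and Property~\ref{property}}\label{sec:cover}

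Section~\ref{sec:sampler} defines the sampler, Section~\ref{sec:poincare} proves the inequality behind it, and Section~\ref{sec:entropy} deduces Property~\ref{property}.

\subsection{Construction of the sampler}\label{sec:sampler}

We use a curved version of the stretch move of Goodman and Weare~\cite{GW}. The members of a population serve in turn as an anchor for the others, and are then retired.

\begin{algo}[Sampler for a set $S$ and a ball $B\subseteq S$]\label{algo:sampler}
Draw $p$ uniformly in $\{0,\dots,H-1\}$, and independent uniform points $y_0,\dots,y_p$ of $B$. For $k=0,\dots,p-1$, draw a uniform direction $u_k$ and, independently for each $j>k$:
\begin{itemize}
\item draw $\omega$ uniformly in $[-\frac1n,\frac1n]$ and set $y'\defeq\arc_{u_k}(y_j,y_k,1-e^{-\omega})$;
\item if $y'\in S$, replace $y_j$ by $y'$ with probability $\frac12\min\{1,e^{-n\omega}\}$.
\end{itemize}
Return $y_p$.
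\end{algo}

The sampler need not mix on $S$. That a small production of entropy implies mixing on well-connected subsets is an idea from~\cite{CWZZ,LMRRW}, where the Markov kernel is fixed. Here the kernel depends on the current law, and this removes any dependence on the shape of $K$.

\subsection{An affine-invariant Poincar\'e inequality}\label{sec:poincare}

Let $K\subset\R^n$ be nonempty, bounded, open and convex, and let $\norm\cdot_2$ be the norm of $L^2(K)$. For $y\in K$ and a \emph{duration} $\omega\ge0$, the homothety $T_{y,\omega}(x)\defeq y+e^{-\omega}(x-y)$ maps $K$ into itself.

\begin{proposition}\label{prop:poincare}
Let $\psi\in L^2(K)$ have mean value $\bar\psi$ on $K$, and set
\[
D(y)^2\defeq n\int_0^{1/n}\norm{\psi\circ T_{y,\omega}-\psi}_2^2\,d\omega,\qquad\Ecal\defeq\int_KD(y)^2\psi(y)^2\,dy .
\]
Then $\norm\psi_2\,\norm{\psi-\bar\psi}_2\le Cn^5\sqrt\Ecal$.
\end{proposition}

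\begin{proof}
By homogeneity, assume $\norm\psi_2=1$. Let $d_0\defeq17\sqrt\Ecal$. We may assume $408n^2d_0\le\frac12$, since otherwise the claim follows from $\norm{\psi-\bar\psi}_2\le1$. Write $d(T)\defeq\norm{\psi\circ T-\psi}_2$. Composing with a homothety of duration at most $1/n$ multiplies $L^2$ norms by at most $e^{1/2}\le2$. So, for homotheties of total duration at most $1/n$,
\begin{equation}\label{eq:cocycle}
d(T_2)\le d(T_1\circ T_2)+2d(T_1),\qquad d(T_1\circ\dots\circ T_q)\le2\sum_kd(T_k).
\end{equation}

\emph{Step 1: typical centers.} Let $G\defeq\{y\in K:D(y)\le4\sqrt\Ecal\}$. By Markov's inequality, $\int_G\psi^2\ge\frac{15}{16}$. For $y\in G$ and $\omega\le\frac1{2n}$, average $d(T_{y,\omega})\le d(T_{y,\omega'+\omega})+2d(T_{y,\omega'})$ over $\omega'\in[0,\frac1{2n}]$. This gives $d(T_{y,\omega})\le3\sqrt2\,D(y)\le d_0$.

\emph{Step 2: centers in the convex hull $\Sigma$ of $G$.} Let $y\in\Sigma$ and $\omega\le\frac1{2n}$. By Carath\'eodory's theorem, $T_{y,\omega}(x)=e^{-\omega}x+\sum_{k=0}^n\alpha_ky_k$ with $y_k\in G$, $\alpha_k\ge0$ and $e^{-\omega}+\sum_k\alpha_k=1$. Put $p_{-1}\defeq e^{-\omega}$, $p_k\defeq p_{k-1}+\alpha_k$ and $\omega_k\defeq\log(p_k/p_{k-1})$. Then $T_{y,\omega}=T_{y_n,\omega_n}\circ\dots\circ T_{y_0,\omega_0}$ and $\sum_k\omega_k=\omega$. By~\eqref{eq:cocycle}, $d(T_{y,\omega})\le4nd_0$.

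\emph{Step 3: all centers.} Let $\norm\cdot_\Sigma$ be the norm whose unit ball is the closure of $\Sigma-\Sigma$. Fix $y_0\in G$. Let $z\in K$ and $M\defeq1+\norm{z-y_0}_\Sigma$. Then $z-y_0\in M(\Sigma-\Sigma)$, so $z+My^-=(1+M)y^+$ for some $y^\pm\in\Sigma$. A direct computation shows that
\[
T_{y^-,\omega'}\circ T_{z,\omega}=T_{y^+,\omega+\omega'},\qquad\text{where }\omega'\defeq\log\bigl(1+M(1-e^{-\omega})\bigr)\le M\omega .
\]
By Step 2 and~\eqref{eq:cocycle}, $d(T_{z,\omega})\le12nd_0$ whenever $(1+M)\omega\le\frac1{2n}$. Now take $\omega\defeq\min\{\frac1n,\frac4M\}$. Splitting it into $17n$ equal durations gives
\begin{equation}\label{eq:all}
d(T_{z,\omega})\le d_1\defeq408n^2d_0\le\tfrac12 .
\end{equation}
Suppose that $M>4n$. For $x\in G$ we have $\norm{T_{z,\omega}(x)-x}_\Sigma\ge\frac2M(M-2)>1$, so $T_{z,\omega}(G)\subseteq K\setminus G$. Therefore
\[
d(T_{z,\omega})\ge\norm\psi_{L^2(G)}-\norm{\psi\circ T_{z,\omega}}_{L^2(G)}\ge\frac{\sqrt{15}-e^{1/2}}4>\frac12,
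\]
a contradiction. Hence~\eqref{eq:all} holds with $\omega=1/n$ for every $z\in K$.

\emph{Step 4: smoothing.} The statement is affine invariant, so by John's theorem we may assume $\Bcal_1\subseteq K\subseteq\Bcal_n$. Let $\chi$ be the probability density proportional to $(1-\norm z)_+$. It satisfies $\int\norm{\nabla\chi}=n+1$. Define $\tilde\psi(x)\defeq\int\psi(T_{z,1/n}(x))\chi(z)\,dz$ on $K$. This is a convolution, and since $\int\nabla\chi=0$,
\[
\nabla\tilde\psi(x)=-\frac1{e^{1/n}-1}\int\bigl(\psi(T_{z,1/n}(x))-\psi(x)\bigr)\nabla\chi(z)\,dz .
\]
Minkowski's inequality gives $\norm{\tilde\psi-\psi}_2\le d_1$ and $\norm{\nabla\tilde\psi}_2\le n(n+1)d_1$. The Payne--Weinberger inequality~\cite{Be,PW} states that, on a bounded convex domain, the $L^2$ distance from a function to its mean is at most $\operatorname{diam}(K)/\pi$ times the $L^2$ norm of its gradient. Thus $\norm{\psi-\bar\psi}_2\le d_1+n^2(n+1)d_1\le Cn^5\sqrt\Ecal$.
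\end{proof}

\subsection{The sampler satisfies Property~\ref{property}}\label{sec:entropy}

\begin{proposition}
Algorithm~\ref{algo:sampler} satisfies Property~\ref{property}.
\end{proposition}

\begin{proof}
The bound on the number of tests is clear. Fix an anchor $y$ and a direction $u$, and let $\phi_\omega\defeq\arc_u(\cdot,y,1-e^{-\omega})$. By~\eqref{eq:shear}, $\phi_\omega$ has Jacobian $e^{-n\omega}$ and inverse $\phi_{-\omega}$. Let $P$ be the kernel of one move without the factor $\frac12$. The substitution $x'=\phi_\omega(x)$ shows that the measure $dx\,P(x,dx')$ on $S\times S$ is symmetric. So a move turns a density $\rho$ into
\[
\rho'(x)=\int\frac{\rho(x)+\rho(x')}2\,P(x,dx').
\]
In particular, the bound $\rho\le1/|B|$ is preserved. The function $\Lambda(t)\defeq t\log t$ satisfies
\[
\frac{\Lambda(t)+\Lambda(t')}2-\Lambda\Bigl(\frac{t+t'}2\Bigr)\ge\frac{(t-t')^2}{4(t+t')}\ge\frac14\bigl(\sqrt t-\sqrt{t'}\bigr)^2 .
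\]
With $\psi\defeq\sqrt\rho$, Jensen's inequality and the symmetry give
\begin{equation}\label{eq:entropy}
\int\Lambda(\rho)-\int\Lambda(\rho')\ge\frac14\iint\bigl(\psi(x)-\psi(x')\bigr)^2P(x,dx')\,dx\ge0 .
\end{equation}
If $K$ is $u$-convex and $y\in K$, the middle term is at least $\frac n{8e}\int_0^{1/n}\norm{\psi\circ\phi_\omega-\psi}_{L^2(K)}^2\,d\omega$.

Conditionally on the first $k$ anchors and directions, the remaining points are independent with a common density $\rho_k$, by induction on $k$. The next anchor is one of them, so it has density $\rho_k$, independently of $u_k$. This recursion defines $\rho_0,\dots,\rho_H$ independently of $p$, and the output has density $\E\rho_p$.

Let $\psi_k\defeq\sqrt{\rho_k}$ and $Z_k\defeq\norm{\psi_k}_{L^2(K)}\norm{\psi_k-\bar\psi_k}_{L^2(K)}$. For each $u$ such that $K$ is $u$-convex, apply Proposition~\ref{prop:poincare} to $\psi_k\circ\Psi_u^{-1}$ on the interior of $\Psi_u(K)$. As $\Psi_u$ preserves volume, averaging~\eqref{eq:entropy} over the anchor and the direction yields
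\[
\E Z_k^2\le Cn^{10}Q\ \E\Bigl[\int\Lambda(\rho_k)-\int\Lambda(\rho_{k+1})\Bigr].
\]
Since $\int\Lambda(\rho_0)=-\log|B|$ and $\int\Lambda(\rho_H)\ge-\log|S|$, we get $\E Z_p^2\le Cn^{10}Q\log(|S|/|B|)/H$. Finally, $\mathbf 1_A-|A|/|K|$ has mean zero on $K$, so
\[
\Bigl|\int_K\Bigl(\mathbf 1_A-\frac{|A|}{|K|}\Bigr)\rho_p\Bigr|\le\int_K|\psi_p^2-\bar\psi_p^2|\le2Z_p .
\]
Taking expectations proves the claim.
\end{proof}

\section{Discussion on Assumptions~\ref{ass:pieces} and~\ref{ass:random}}\label{sec:assumptions}

\subsection{Comparison with the assumptions of prior work}

Assumption~\ref{ass:pieces} models a simulation that branches on the signs of smooth tests, then returns a smooth formula or crashes. The sets $X_i$ are the closed cells on which it does not crash. If at most $m$ tests are close to zero at any point, with transversal gradients, then one may take $N=2^m$ after enlarging $L$, however many tests there are. The case of two smooth pieces separated by a smooth hypersurface corresponds locally to $m=1$ and $N=2$. The sets $X_i$ may also overlap, so pointwise minima of smooth functions are included. Unlike in~\cite{VG}, the pieces cannot be accessed separately.

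Assumption~\ref{ass:pieces} asks for much more regularity than~\cite{BAB}, which requires only continuity on ample sets. Its transversality condition is a quantitative form of the interior cone property used in~\cite{ABB,VC}. The factor $(40/\vartheta)^m$ bounds both the number of active sets near a point and the inverse solid angle of the interior cones, and it does not depend on $n$. Theorem~\ref{thm} thus gives a precise sense to the expectation in~\cite{BAB} that interior cones favor efficiency.

\subsection{Tightness of the assumptions}

The next two bounds hold for every randomized method that makes at most $q$ evaluations. We say that the method \emph{wins} if its output is within distance $\frac12$ of a local minimizer in $X$. The first bound shows that the linear perturbation is needed.

\begin{proposition}
For every $n\ge2$ and every method, there is a function satisfying Assumption~\ref{ass:pieces} with $a=0$, $b=0$, $m=N=\vartheta=1$ and $L\le C$, on which the method wins from $x^0=0$ with probability at most $(q+1)e^{-n/8}$.
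\end{proposition}

\begin{proof}
Take $X_1\defeq\{x:\norm x^2-1\le0\}$. For a direction $u$, let $g_1(0)\defeq0$ and
\[
g_1(x)\defeq\norm x^4\Bigl(1-2\bigl(2\ip ux/\norm x-1\bigr)_+^4\Bigr).
\]
This function is $C^3$, with absolute bounds on its derivatives on $\Bcal_3$. Where it is positive, it decreases towards the origin. At any other point of $X_1\setminus\{u\}$, it decreases by rotating towards $u$ or by moving along $u$. So $u$ is its only local minimizer on $X_1$.

Draw $u$ uniformly. The method behaves as it does on $\norm\cdot^4$ until it evaluates a point of the cone $\{x:\ip ux>\norm x/2\}$, and a winning output lies in this cone. A fixed point belongs to the cone with probability at most $e^{-n/8}$, by the standard bound on spherical caps. A union bound gives the claim on average over $u$, hence for some $u$.
\end{proof}

The second bound shows that the dependence on $m$ cannot be $2^{o(m)}$, even with two affine pieces.

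\begin{proposition}
For every $m=n$, every $s\in{]}0,1]$ and every method, there is an instance of Assumptions~\ref{ass:pieces} and~\ref{ass:random} with $N=2$, $\vartheta=1$ and $L\le Cm$, on which the method wins with probability at most $(q+1)2^{-m}+ms^2$.
\end{proposition}

\begin{proof}
Draw $w\in[0,\frac14]^m$ and $\omega\in\{-1,1\}^m$ uniformly. Let $x^0\defeq(\frac12,\dots,\frac12)$ and
\begin{align*}
X_1&\defeq w+[0,1]^m,& g_1(x)&\defeq\textstyle\sum_\ell x_\ell,\\
X_2&\defeq\{x:0\le\omega_\ell(x_\ell-w_\ell)\le1\text{ for all }\ell\},& g_2(x)&\defeq-\ip\omega x-3m .
\end{align*}
With probability at least $1-ms^2$ we have $\norm a<1$. Then the only local minimizers of $f_1$ on $X_1$ and of $f_2$ on $X_2$ are $w$ and $w+\omega$. A local minimizer of $f$ locally minimizes every piece active at it, and $f_2(w)<f_1(w)$. So $w+\omega$ is the only one, and a winning output lies in the orthant with vertex $w$ and signs $\omega$.

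Run the method on $f_1$ alone. This run does not depend on $\omega$. Given $a$, $b$ and the draws of the method, it depends on $w$ only through $q$ membership bits. Its trial points and its output therefore belong to a finite set that does not depend on $w$. Almost surely none of them shares a coordinate with $w$, so each lies in exactly one closed orthant with vertex $w$. Unless one of these $q+1$ orthants has signs $\omega$, the run on $f$ is the same and does not win. Averaging over $(w,\omega)$ concludes the proof.
\end{proof}

\section{General comments and open questions}\label{sec:comments}

Theorem~\ref{thm} is a statement about complexity. Its exponent is very large, we made no attempt to reduce it, and Algorithm~\ref{algo:path} is not meant to be run with the stated parameters. The point $x^*$ is a local minimizer of the perturbed function. Our proof guarantees its optimality only on an exponentially small ball, whereas~\cite{BAB} reaches a prescribed radius $R$. The latter guarantee cannot be obtained at polynomial cost, since a lower piece of radius $R/4$ may be hidden anywhere in that ball.

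Three questions remain open. First, the random heights $b_i$ turn every interface into a jump. We do not know whether the linear term alone suffices, which would include continuous functions with convex kinks. Second, our lower bound in $m$ uses two pieces, and for a single piece on a polytope the dependence on $m$ might be polynomial. Third, transversality excludes cusps such as the one in the second test problem of~\cite{BAB}, although Property~\ref{property} itself is insensitive to thinness.

Table~\ref{table} compares the two uses of a covering step.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.16\linewidth}|p{0.35\linewidth}|p{0.38\linewidth}|}
\hline
& Covering method of~\cite{BAB} & Algorithm~\ref{algo:path}\\ \hline
Functions & Continuous on ample sets & Piecewise $C^3$, transversal boundaries, randomly perturbed\\ \hline
Covered set & A ball, densely & Curved convex parts of a sublevel set, uniformly\\ \hline
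Guarantee & Local solutions in the limit, with prescribed radius $R$ & Distance $\varepsilon$ to a strict local solution, with probability $1-\eta$\\ \hline
Evaluations & At least $(R/\varepsilon)^n$ for resolution $\varepsilon$ & Polynomial in $n$, $N$, $L$, $(40/\vartheta)^m$, $1/s$, $1/\eta$ and $\log(1/\varepsilon)$\\ \hline
\end{tabular}
\caption{Dense covering and uniform covering.}\label{table}
\end{table}

\appendix
\section{Proofs of the geometric estimates}\label{app}

We drop the index $i$ from $c_{i\ell}$.

\begin{proof}[Proof of Proposition~\ref{prop:inward}]
On $\Bcal_{Q^{-2}}(\tilde x)$, each $c_\ell$ and each $\nabla c_\ell$ differs from its value at $\tilde x$ by at most $LQ^{-2}$. This gives a), since $LQ^{-2}<1/L$, and b), since $\vartheta/L-\sqrt m\,LQ^{-2}\ge1/Q$.

For c), let $k\defeq|I_0|\le\min\{m,n\}$ and let $Z$ be a standard Gaussian vector. The covariance matrix of $(\ip{n_\ell}Z)_{\ell\in I_0}$ has determinant at most $1$ and eigenvalues at least $\vartheta^2$. So this vector lies in $[-2\vartheta,-\vartheta]^k$ with probability at least $(\vartheta e^{-2}/\sqrt{2\pi})^k\ge(\vartheta/20)^m$. On this event, the projection of $Z$ onto the span of the $n_\ell$ has squared norm at most $4k$. Independently, the orthogonal component has squared norm at most $2n$ with probability at least $\frac12$. Thus, with probability at least $1/Q$, the direction $u\defeq Z/\norm Z$ satisfies $\ip{\nabla c_\ell(\tilde x)}u\le-\vartheta/(L\sqrt{6n})\le-2/Q$ for all $\ell\in I_0$. This implies c).
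\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
If $y\in E$, then $\frac\lambda2\norm{y-w}^2\le Q^2/4+Q^2/10$, so $\norm{y-w}<Q^{-7}$. Fix $\tilde x\in E$ and a direction $u$ that is inward at $\tilde x$. Let $d\defeq y-x$, $x_\theta\defeq x+\theta d$ and $p\defeq\arc_u(x,y,\theta)$. Both $x_\theta$ and $p$ lie in $U\defeq\Bcal_{2Q^{-7}}(w)\subseteq\Bcal_{Q^{-2}}(\tilde x)$.

We first check that $c_\ell(p)\le0$ for $\ell\in I_i(\tilde x)$. If $\norm{\Pi_ud}\le\norm d/(2LQ)$, then $\ip{\nabla c_\ell}d$ has constant sign on $U$, so $c_\ell(p)\le c_\ell(x_\theta)\le0$. Otherwise,
\[
c_\ell(p)\le\theta(1-\theta)\Bigl(\frac L2\norm d^2-\frac\kappa Q\norm{\Pi_ud}^2\Bigr)\le0,
\]
because $\kappa\ge2L^3Q^3$. Hence $p\in X_i$.

On $U$, the function $\tilde f_i+\frac\lambda2\norm{\cdot-w}^2$ has Hessian at least $\frac\lambda2\mathrm{Id}$, and its gradient has norm at most $3Q+2\lambda Q^{-7}\le\lambda/(8\kappa)$. Its value at $x_\theta$ is therefore at least $\frac\lambda4\theta(1-\theta)\norm d^2$ below the chord, and moving from $x_\theta$ to $p$ raises it by at most $\frac\lambda8\theta(1-\theta)\norm d^2$. This is~\eqref{eq:convex}. A minimizer exists by compactness of $X_i$. Taking $x$ to be a minimizer and letting $\theta\to0$ in~\eqref{eq:convex} gives~\eqref{eq:growth}, hence uniqueness.
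\end{proof}

\begin{proposition}\label{prop:branches}
Let $\norm a\le2Q$, and let $W$ be an open ball of radius $4r$ that meets $X_i$. There are at most $2^m$ \emph{branches}, each made of a $C^3$ function $M$ and at most $m$ functions $\zeta_\ell$ of class $C^2$ on $W$, such that:
\begin{enumerate}[label=\alph*)]
\item the second and third derivatives of $M$ and the first two derivatives of $\zeta_\ell$ are $\lesssim1$, and $\norm{\nabla\zeta_\ell}\gtrsim1$;
\item each $w\in W$ is assigned a branch with $M(w)=\Phi_i(w)$, $\nabla M(w)=\lambda(w-\pi_i(w))$ and $\zeta_\ell(w)\ge0$ for all $\ell$;
\item if all $\zeta_\ell$ of a branch are positive on an open ball $W'\subseteq W$, and this branch is assigned to one point of $W'$, then it is assigned to all points of $W'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\tilde x\in X_i\cap W$ and let $I_0\defeq I_i(\tilde x)$. For $w\in W$ we have $F_{i,w}(\tilde x)\le Q^2/5$, so $x\defeq\pi_i(w)$ is well defined and lies within $2Q^{-7}$ of $\tilde x$. Comparing it with $\tilde x$ gives $\frac\lambda2\norm{x-w}^2\le3Q(\norm{x-w}+8r)+32\lambda r^2$, whence $\lambda\norm{x-w}\le7Q$. In particular $F_{i,w'}(x)\le Q^2/4$ for all $w'\in W$. Adding the inequalities~\eqref{eq:growth} for two centers then shows that $\pi_i$ is $4$-Lipschitz on $W$.

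By Proposition~\ref{prop:inward}, the set $I(w)$ of constraints active at $\pi_i(w)$ is contained in $I_0$. Moreover, there are unique multipliers $\nu(w)\in\R_+^{I_0}$, zero outside $I=I(w)$, with
\begin{equation}\label{eq:kkt}
\nabla\tilde f_i(x)+\lambda x+\sum_{\ell\in I}\nu_\ell\nabla c_\ell(x)=\lambda w,\qquad c_\ell(x)=0\quad(\ell\in I).
\end{equation}
By Proposition~\ref{prop:inward}.b, $\norm{\nu(w)}\le10Q^2$, and $\nu$ is Lipschitz on $W$ with constant $\lesssim1$.

Fix a set $I$ that occurs as $I(w_0)$ for some $w_0\in W$. The Jacobian of the left-hand sides of~\eqref{eq:kkt} in $(x,(\nu_\ell)_{\ell\in I})$ is
\[
\begin{pmatrix}A&B^\top\\B&0\end{pmatrix},\qquad A\defeq\lambda\,\mathrm{Id}+\nabla^2g_i+\sum_{\ell\in I}\nu_\ell\nabla^2c_\ell,
\]
where $B$ has rows $\nabla c_\ell$, $\ell\in I$. We have $\frac\lambda2\mathrm{Id}\preceq A\preceq2\lambda\,\mathrm{Id}$ and $BA^{-1}B^\top\succeq(2\lambda Q^2)^{-1}\mathrm{Id}$, so the inverse of this Jacobian has norm $\lesssim1$. The left-hand sides are $C^2$, with first and second derivatives $\lesssim1$. By the inverse function theorem, they define an injective map on a ball of radius $\gtrsim1$ around the solution for $w_0$. Its image contains a ball of radius $\gtrsim1$ around $(\lambda w_0,0)$, on which the inverse has first and second derivatives $\lesssim1$. Since $r=H^{-6}$, we obtain a $C^2$ solution $(x^I,\nu^I)$ of~\eqref{eq:kkt} on all of $W$. By the Lipschitz bounds and injectivity, it agrees with $(\pi_i,\nu)$ wherever $I(w)=I$.

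Define the branch of $I$ by
\[
M(w)\defeq\tilde f_i(x^I(w))+\tfrac\lambda2\norm{x^I(w)-w}^2,\qquad
\zeta_\ell\defeq\begin{cases}\nu^I_\ell&\text{if }\ell\in I,\\-c_\ell\circ x^I&\text{if }\ell\in I_0\setminus I,\end{cases}
\]
and assign to $w$ the branch of $I(w)$. Equation~\eqref{eq:kkt} gives $\nabla M(w)=\lambda(w-x^I(w))$. This proves b) and the upper bounds in a).

For the lower bound, differentiate~\eqref{eq:kkt} to get $A\dot x+B^\top\dot\nu=\lambda\dot w$ and $B\dot x=0$. If $\ell\in I$, the choice $\dot w=\nabla c_\ell/\lambda$ gives $\dot\nu_\ell=1$. If $\ell\in I_0\setminus I$, Proposition~\ref{prop:inward}.b provides a unit vector $d\in\ker B$ with $\ip{\nabla c_\ell}d\ge1/Q$, and the choice $\dot w=Ad/\lambda$ gives $\dot x=d$. In both cases $\norm{\nabla\zeta_\ell}\ge1/(2Q)$.

For c), consider $O\defeq\{w\in W':I(w)=I\}$. It is open, because positive multipliers and positive slacks persist by continuity of $(\pi_i,\nu)$. It is closed in $W'$, because at a limit point $\pi_i=x^I$, and the constraints active at $x^I$ are exactly those of $I$. As $W'$ is connected and $O\ne\emptyset$, we have $O=W'$.
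\end{proof}

\end{document}
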